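\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\EE}{\mathbb E}
\newcommand{\V}{\mathcal V}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\title{Concentric spheres as long-time limits and ground states\\ for the regularized Morse potential with wide attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In simulations, Cucker--Smale particles that interact through the regularized Morse potential, a difference of two Gaussians, often settle on one circle or on concentric circles. We study this effect in dimension $d\ge2$ for alignment functions with positive upper and lower bounds. Suppose that the range of attraction is sufficiently large, depending on the repulsion strength, the alignment bounds and the size of the initial data, but not on the number $N$ of particles. We prove that almost every trajectory then converges to a configuration which lies on a bounded number of concentric spheres, up to a negative power of $N$. For weak repulsion there is one sphere and the error is $O(N^{-1/2})$. For sufficiently wide attraction we also show that the mean-field ground state is unique up to translation, and we find the exact repulsion strength up to which it is a single sphere. Finally, we identify the ground state as a sphere on an explicit parameter set, which contains the example where a circle of radius $0.56$ was observed. In all these cases the energy fails to be convex on arbitrarily small balls.
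\end{abstract}

\begin{minipage}{0.9\linewidth}
\footnotesize
\textbf{AMS classification:} 34D05, 49K21, 82C22, 93A16.
\medskip

\noindent
\textbf{Keywords:} Interacting particle systems, Gaussian potentials, pattern formation, ground states, long-time behaviour
\end{minipage}

\section{Introduction}

Jacob and Totzeck \cite{JT} gave a port-Hamiltonian formulation of the particle system
\begin{equation}\label{eq:ode}
\dot x_i=v_i,\qquad
\dot v_i=\frac1N\sum_{j=1}^N\psi(|x_j-x_i|)(v_j-v_i)-\frac1N\sum_{j=1}^N\nabla\V(x_i-x_j),\qquad i=1,\dots,N.
\end{equation}
In the erratum \cite{DHJT}, Daun, Happ, Jacob and Totzeck prove that the gradient of the Hamiltonian tends to zero if $\psi$ has a positive lower bound. They also simulate \eqref{eq:ode} in the plane for the regularized Morse potential $Re^{-|x|^2/r}-Ae^{-|x|^2/a}$ with $A=r=1$. For $a=5$ and $R=0.4$, three quite different random initial conditions lead to the same circle of radius approximately $0.56$. For $a=5$ and $R=1.5$, two concentric circles appear \cite[Section 4]{DHJT}.

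The vanishing of the forces does not account for these pictures, because there are many other equilibria, collinear ones for instance. In this article we ask why this potential selects circles, and whether the circle is the state of least energy.

Measuring lengths in units of $\sqrt r$ and time in units of $\sqrt{a/A}$, we may assume that
\begin{equation}\label{eq:V}
\V(x)=\kappa e^{-|x|^2}-\frac1b\,e^{-b|x|^2},\qquad \kappa=\frac{aR}{rA},\quad b=\frac ra\in(0,1).
\end{equation}
There is short-range repulsion exactly if $\kappa>1$, and small $b$ means wide attraction. We work in the frame of the center of mass, that is, in the invariant subspace
\[
Z_N=\Big\{(x,v)\in\R^{Nd}\times\R^{Nd}\ \Big|\ \sum_i x_i=\sum_i v_i=0\Big\}.
\]
Measures are compared in the norm
\[
\|\nu\|^2=\iint e^{-|x-y|^2}\dd\nu(x)\dd\nu(y),
\]
which metrizes weak convergence of probability measures on a compact set. We write $\bar\mu$ for the average of $\mu$ over all rotations about the origin, and $\sigma_q$ for the uniform probability measure on $\{|x|^2=q\}$. The origin counts as a sphere of radius zero. Let $\omega$ be uniformly distributed on the unit sphere and put $Y=1-\omega_1$. For $q>0$, the forces on $\sigma_q$ vanish exactly if
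\begin{equation}\label{eq:radius}
\kappa\,\EE\big[Ye^{-2qY}\big]=\EE\big[Ye^{-2bqY}\big].
\end{equation}
We denote the smallest positive solution by $q_0$. It exists in all cases considered below. Finally, let
\[
\kappa_d=\big(e\,(d+2-\sqrt{2d+4})\big)^{1/2},\qquad\text{so that }\kappa_2\approx1.78 .
\]

\begin{theorem}[particle level]\label{thm:particles}
Let $d\ge2$, $\kappa>1$ and $L_0>0$, and let $\psi$ be locally Lipschitz continuous with $0<\underline\psi\le\psi\le\overline\psi$. There exist $b_0,C,\theta>0$ and $m\in\N$, depending only on $d,\kappa,L_0,\underline\psi,\overline\psi$, such that the following holds for all $b\le b_0$ and all $N\ge2$. For Lebesgue almost every initial condition in $Z_N$ with $|x_i(0)|,|v_i(0)|\le L_0$ for all $i$, the solution of \eqref{eq:ode} converges to a point $(x^\infty,0)$, and $\mu^N=\frac1N\sum_i\delta_{x_i^\infty}$ has these properties.
\begin{enumerate}
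\item We have $\|\mu^N-\bar\mu^N\|\le CN^{-1/2}$, and all $x_i^\infty$ lie within distance $CN^{-\theta}$ of a union of at most $m$ spheres centered at the origin.
\item If $\kappa<\kappa_d$, then
\[
\max_i\big||x_i^\infty|-\sqrt{q_0}\big|+\|\mu^N-\sigma_{q_0}\|\le CN^{-1/2}.
\]
\end{enumerate}
\end{theorem}

The initial condition need not be symmetric or close to a sphere. A null set has to be excluded, since collinear data stay collinear.

Theorem \ref{thm:particles} is derived from a rigidity property of the critical points of the mean-field Hamiltonian. We put
\[
u_\mu=\V*\mu,\qquad E(\mu)=\int u_\mu\dd\mu,
\]
so that $E/2$ is the potential part of the Hamiltonian. A probability measure $\mu$ is an \emph{equilibrium} if $\nabla u_\mu=0$ on $\supp\mu$. It is a \emph{ground state} if it minimizes $E$ among all probability measures.

\begin{theorem}[mean-field level]\label{thm:rigid}
Let $d\ge2$, $\bar\kappa>1$ and $L>0$. There exist $b_0,C,\theta>0$ and $m\in\N$ such that the following holds for $1<\kappa\le\bar\kappa$, $b\le b_0$ and $\eps\ge0$. Let $\mu$ be an equilibrium with center of mass zero, whose support has diameter at most $L$, and assume that
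\begin{equation}\label{eq:hess}
D^2u_\mu\ge-\eps I\quad\text{on }\supp\mu .
\end{equation}
\begin{enumerate}
\item We have $\|\mu-\bar\mu\|\le C\sqrt\eps$, and $\supp\mu$ lies within distance $C\eps^\theta$ of a union of at most $m$ spheres centered at the origin.
\item If $\kappa<\kappa_d$, then, with $b_0$ and $C$ now depending also on $\kappa$,
\[
\max_{x\in\supp\mu}\big||x|-\sqrt{q_0}\big|+\|\mu-\sigma_{q_0}\|\le C\sqrt\eps .
\]
\end{enumerate}
\end{theorem}

Local minimizers of $E$ in the $\infty$-Wasserstein distance are equilibria and satisfy \eqref{eq:hess} with $\eps=0$, see \cite{BCLRdim}. Hence, for $b\le b_0$, those of diameter at most $L$ are finite convex combinations of concentric uniform spheres. For ground states no bound on the diameter has to be assumed.

\begin{theorem}[ground states, wide attraction]\label{thm:ground}
Let $d\ge2$ and $\bar\kappa>1$. There exists $b_0>0$ such that the following holds for $1<\kappa\le\bar\kappa$ and $b\le b_0$.
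\begin{enumerate}
\item Up to translation there is exactly one ground state, and it is a finite convex combination of measures $\sigma_q$.
\item There is a threshold $\kappa_*(b)$ such that the ground state is a single sphere if and only if $\kappa\le\kappa_*(b)$. At the threshold, the potential generated by $\sigma_{q_0}$ takes the same value at the center as on the sphere. Moreover,
\[
\lim_{b\to0}\kappa_*(b)=1/\EE\big[Ye^{-2q_*Y}\big],
\]
where $q_*$ is the only positive solution of $\EE[(1+qY)e^{-2qY}]=e^{-q}$.
\item For $\kappa\ge2$ the number of spheres is at least $c_d\,\kappa^{1/(d+2)}(\log\kappa)^{-1/2}$, where $c_d>0$ depends only on $d$.
\end{enumerate}
\end{theorem}

For $d=2$ the limit in the second statement is approximately $5.8$. The numbers $b_0$ above come from a compactness argument, and we do not claim that they reach the value $1/5$ used in the simulations. For the ground state, a quantitative version of the argument does reach it.

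\begin{theorem}[ground states, explicit parameters]\label{thm:explicit}
Let $d\ge2$, $b\le1/5$ and $1<\kappa\le2$. Then the ground states are exactly the translates of $\sigma_{q_0}$.
\end{theorem}

Figures 2 and 3 of \cite{DHJT} correspond to $d=2$, $b=1/5$ and $\kappa=2$. Here \eqref{eq:radius} gives $\sqrt{q_0}\approx0.557$, in agreement with the observed radius.

Rings and spherical shells have been studied for several related models. Their linear stability is analysed in \cite{BKSUB,ABCB}. Nonlinear stability results are available for radially symmetric solutions \cite{BCLRrad}, for small perturbations \cite{BM}, and near linearly stable flocks with fixed $N$ \cite{CHM}. We are not aware of an earlier result that derives the formation of rings from generic data with estimates uniform in $N$.

For certain power laws, spheres were identified as ground states by Davies, Lim and McCann \cite{DLM} and by Frank and Matzke \cite{FM}. These proofs use convexity of $E$ along linear interpolations with fixed center of mass, which goes back to Lopes \cite{Lopes}. Under the same convexity, Carrillo and Shu \cite{CS} proved radial symmetry of local minimizers by comparison with slightly rotated copies. Shu \cite{Shu} extended the uniqueness theory to energies that are convex only on a sufficiently large ball. For nonconvex power laws, regular simplices can be the ground states \cite{DLMsimplex}.

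For the potential \eqref{eq:V}, in the regimes above, convexity fails on every ball (see the end of Section \ref{sec:notation}). Our substitute is a division argument. We divide the attractive Gaussian by an entire function of $|x|^2$ which is small on the relevant supports, and we control the remainder by the repulsive Gaussian. This is combined with an infinitesimal form of the rotation argument of \cite{CS}.

Section \ref{sec:notation} collects notation and elementary facts. Theorem \ref{thm:rigid} is proved in Section \ref{sec:rigid} and Theorem \ref{thm:particles} in Section \ref{sec:particles}. Section \ref{sec:ground} contains the proofs of Theorems \ref{thm:ground} and \ref{thm:explicit}, and we close with some open questions.

\section{Background and notation}\label{sec:notation}

We denote by $B_L$ the closed ball of radius $L$ about the origin, and we put $\alpha=d/2$. Enlarging $L$ in Theorem \ref{thm:rigid} is harmless, so in Sections \ref{sec:notation}, \ref{sec:rigid} and \ref{sec:wide} we use the following convention.

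\begin{assumption}
The numbers $d\ge2$, $\bar\kappa>1$ and $L\ge4\sqrt{\bar\kappa}$ are fixed, and $1<\kappa\le\bar\kappa$. Unless stated otherwise, constants $c,C>0$ and the meaning of ``$b$ small'' depend only on $d,\bar\kappa,L$.
\end{assumption}

For $\lambda>0$ and a compactly supported signed measure $\nu$, let
\[
Q_\lambda(\nu)=\iint e^{-\lambda|x-y|^2}\dd\nu(x)\dd\nu(y),\qquad
M_n^\lambda(\nu)=\int e^{-\lambda|x|^2}x^{\otimes n}\dd\nu(x).
\]
Thus $Q_1(\nu)=\|\nu\|^2$ and $E=\kappa Q_1-Q_b/b$. Expanding $e^{2\lambda x\cdot y}$ gives, with the Euclidean norm on tensors,
\begin{equation}\label{eq:fock}
Q_\lambda(\nu)=\sum_{n\ge0}\frac{(2\lambda)^n}{n!}|M_n^\lambda(\nu)|^2 .
\end{equation}
If $\xi$ is a centered Gaussian vector with covariance $2\lambda I$, then $e^{-\lambda|x|^2}=\EE e^{i\xi\cdot x}$ and $Q_\lambda(\nu)=\EE|\hat\nu(\xi)|^2$. By the Cauchy--Schwarz inequality, the derivatives of order $k=1,2$ of $e^{-\lambda|\cdot|^2}*\nu$ are bounded by $C\lambda^{k/2}Q_\lambda(\nu)^{1/2}$. Therefore
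\begin{equation}\label{eq:deriv}
\|\nabla u_\nu\|_\infty+\|D^2u_\nu\|_\infty\le C\big(\|\nu\|+\sqrt{Q_b(\nu)/b}\big).
\end{equation}
The same gradient bound shows that $\|\mu-\mu'\|\le C\,\mathcal W_1(\mu,\mu')$ for probability measures.

We call $\mu$ \emph{balanced} if $M_1^b(\mu)=0$. A compactly supported probability measure becomes balanced when a maximum point of $e^{-b|\cdot|^2}*\mu$ is moved to the origin. The origin then lies in the convex hull of the support. In particular, a balanced measure of diameter at most $L$ is supported in $B_L$.

If $\rho$ is a rotation invariant probability measure with compact support, we write $u_\rho(x)=U_\rho(|x|^2)$. From $\EE e^{2y\omega_1}=\sum_ky^{2k}/(k!\,(\alpha)_k)$, where $(\alpha)_k$ is the rising factorial, we obtain
\begin{align}
U_\rho'(s)&=\int(G_b-\kappa G_1)(s,|y|^2)\dd\rho(y),\label{eq:profile}\\
G_\lambda(s,q)&=e^{-\lambda(s+q)}P_\lambda(s,q),\qquad
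P_\lambda(s,q)=\sum_{k\ge0}\frac{(\lambda^2qs)^k}{k!\,(\alpha)_k}\Big(1-\frac{\lambda q}{\alpha+k}\Big).\label{eq:G}
\end{align}
The function $G$ is entire in $(\lambda,s,q)$ and $G_0=1$, so \eqref{eq:profile} also makes sense for $b=0$. Differentiating $\EE\exp(-\lambda(s+q-2\sqrt{sq}\,\omega_1))$ at $s=q$ gives $G_\lambda(q,q)=\EE[Ye^{-2\lambda qY}]$. Hence \eqref{eq:radius} reads
\[
k_b(q)=\kappa,\qquad\text{where }k_b(q)=G_b(q,q)/G_1(q,q).
\]
We put $q_d=\alpha+1-\sqrt{\alpha+1}$, so that $\kappa_d^2=2eq_d$.

\begin{lemma}\label{lem:sphere}
\begin{enumerate}
\item For small $b\ge0$ we have $k_b(0)=1$, $k_b(L^2)>\bar\kappa$ and $k_b'\ge c$ on $[0,L^2]$. In particular, $q_0$ exists and is the only solution of $k_b(q)=\kappa$ in $[0,L^2]$.
\item Let $q'<q_d$. If $b\ge0$ is small, then $\partial_s(G_b-\kappa G_1)\ge c$ on $[0,L^2]\times[0,q']$ for every $\kappa\ge1$. Here $c$ and the bound on $b$ depend also on $q'$.
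\end{enumerate}
\end{lemma}

\begin{proof}
Clearly $k_b(0)=1$. By continuity it suffices to prove the remaining claims for $b=0$. The function $k_0(q)=1/\EE[Ye^{-2qY}]$ has positive derivative and satisfies $k_0(q)\ge2eq$. This proves the first statement. Moreover, \eqref{eq:G} yields
\[
-\partial_sG_1(s,q)=e^{-s-q}\sum_{k\ge0}\frac{(qs)^k}{k!\,(\alpha)_{k+2}}\big[(\alpha+k+1-q)^2-(\alpha+k+1)\big],
\]
and every bracket is positive for $q<q_d$.
\end{proof}

\begin{lemma}\label{lem:exist}
If $b\kappa<1$, then a ground state exists. Every ground state $\mu$ has compact support and satisfies
\begin{equation}\label{eq:EL}
u_\mu\ge E(\mu)\ \text{ on }\R^d,\qquad u_\mu=E(\mu)\ \text{ on }\supp\mu .
\end{equation}
If $4b\kappa<1$, its support has diameter at most $4\sqrt\kappa$.
\end{lemma}

\begin{proof}
For a continuous radial potential that vanishes at infinity, a ground state exists as soon as some probability measure has negative energy \cite{SST}. Here $E(\delta_0)=\kappa-1/b<0$. Differentiating $E((1-\tau)\mu+\tau\delta_x)$ at $\tau=0$ gives $u_\mu(x)\ge E(\mu)$, and equality on the support follows from $\int u_\mu\dd\mu=E(\mu)$. Since $u_\mu$ vanishes at infinity and $E(\mu)<0$, the support is compact.

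Let $x,x'\in\supp\mu$ with $|x-x'|=2\ell$. Every point has distance at least $\ell$ from $x$ or from $x'$. Since $\V(y)+1/b\ge(1-e^{-b|y|^2})/b$ and $E(\mu)\le E(\delta_0)$, we find
\[
2\kappa\ge u_\mu(x)+u_\mu(x')+\frac2b\ge\frac{1-e^{-b\ell^2}}b\ge\frac12\min\Big\{\ell^2,\frac1b\Big\}.
\]
For $4b\kappa<1$ this gives $\ell^2\le4\kappa$.
\end{proof}

\begin{remark}
If $\kappa b^{1+d/2}<1$, which holds in all our theorems, then $\hat\V<0$ on a ball about the origin. Polynomials are dense in $L^2(|\xi|^4|\hat\V|\dd\xi)$, so there is an even real polynomial $P$ with $\int\hat\V|\xi|^4P^2\dd\xi<0$. Applying $\Delta P(i\nabla)$ to a narrow even mollifier gives a signed measure $\nu$ with arbitrarily small support, vanishing mass and first moments, and $E(\nu)<0$. Thus the convexity radius of $\V$ in the sense of \cite{Shu} is zero.

If $\kappa b^{1+d/2}\ge1$, then $E>0=\inf E$ and there is no ground state. Hence $b_0$ has to depend on $\bar\kappa$. The lattice in \cite[Figure 1]{DHJT} belongs to this regime.
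\end{remark}

\section{Equilibria on the mean-field level}\label{sec:rigid}

Let $\mathcal K$ be the set of all entire functions of one of the forms
\[
h(s)=sU_\rho'(s)\qquad\text{or}\qquad h(s)=\int_q^sU_\rho'(s')\dd s',
\]
where $\rho$ is a rotation invariant probability measure on $B_L$, $q\in[0,L^2]$, $\kappa\in[1,\bar\kappa]$ and $b\in[0,1/2]$. By \eqref{eq:profile}, $\mathcal K$ is compact with respect to locally uniform convergence. It does not contain the zero function. Indeed, for $b=0$ we have $U_\rho'(s)\to1$ as $s\to+\infty$, while for $b>0$ the function $U_\rho$ is negative for large $s$ and tends to zero. For an entire function $g$ we put $[g]=\max_{|z|\le L^2+2}|g(z)|$.

The first lemma is a uniform version of Weierstrass division in one variable.

\begin{lemma}\label{lem:division}
There exists $m\in\N$ such that the following holds for every $h\in\mathcal K$.
\begin{enumerate}
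\item There is a monic polynomial $p_h$ of degree at most $m$, with all zeros in $\{|z|\le L^2+1\}$, such that $|p_h|\le C|h|$ on $[0,L^2]$.
\item For every entire $g$ there is a polynomial $p$ of degree less than $m$, with coefficients bounded by $C[g]$, such that $|g-p|\le C[g]\,|h|$ on $[0,L^2]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $h_0\in\mathcal K$, choose a circle about the origin with radius in $(L^2,L^2+1)$ on which $h_0$ has no zero. For $h$ near $h_0$, the modulus $|h|$ has a uniform positive lower bound on this circle, and by Rouch\'e's theorem $h$ has as many zeros inside as $h_0$. Let $p_h$ be the monic polynomial with these zeros. The maximum principle for $p_h/h$ gives the first statement near $h_0$, and finitely many such neighbourhoods cover $\mathcal K$.

For the second statement we integrate over $|z|=L^2+2$, where $|p_h|\ge1$, and use Hermite's formulas
\[
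p(s)=\frac1{2\pi i}\oint\frac{p_h(z)-p_h(s)}{z-s}\,\frac{g(z)}{p_h(z)}\dd z,\qquad
g(s)-p(s)=\frac{p_h(s)}{2\pi i}\oint\frac{g(z)\dd z}{(z-s)p_h(z)} .\qedhere
\]
\end{proof}

For $h\in\mathcal K$ and a signed measure $\nu$ on $B_L$ we define
\[
\mathcal N_h(\nu)=\|\nu\|+\int|h(|x|^2)|\dd|\nu|(x).
\]

\begin{lemma}\label{lem:key}
For all $h\in\mathcal K$, all entire $g$, all $n\ge0$ and all signed measures $\nu$ on $B_L$,
\begin{equation}\label{eq:moment}
\Big|\int g(|x|^2)e^{-|x|^2}x^{\otimes n}\dd\nu\Big|\le C^{n+1}\sqrt{n!}\,[g]\,\mathcal N_h(\nu).
\end{equation}
If moreover $b$ is small, $\nu(B_L)=0$ and $M_1^b(\nu)=0$, then
\begin{equation}\label{eq:key}
Q_b(\nu)\le\sum_{n\ge0}(n+1)^2\frac{(2b)^n}{n!}|M_n^b(\nu)|^2\le Cb^2\mathcal N_h(\nu)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Take $p$ from Lemma \ref{lem:division}. Replacing $g$ by $p$ in \eqref{eq:moment} causes an error of at most $C[g]L^n\int|h(|x|^2)|\dd|\nu|$. For $k<m$, the tensor $\int|x|^{2k}e^{-|x|^2}x^{\otimes n}\dd\nu$ arises from $M^1_{n+2k}(\nu)$ by taking $k$ partial traces. By \eqref{eq:fock}, its norm is at most $d^{k/2}\sqrt{(n+2k)!}\,\|\nu\|$. Since $(n+2k)!\le2^{n+2k}n!\,(2k)!$, we obtain \eqref{eq:moment}.

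We apply \eqref{eq:moment} with $g(s)=e^{(1-b)s}$ for $n\ge2$. For small $b$, the corresponding terms in \eqref{eq:key} sum to at most $Cb^2\mathcal N_h(\nu)^2$. The term $n=1$ vanishes. For $n=0$ we use $\nu(B_L)=0$ and $g(s)=e^s(e^{-bs}-1)$, which satisfies $[g]\le Cb$.
\end{proof}

The next proposition is the main step. It shows that the potential of an equilibrium without rotational symmetry is, on average, strictly concave in the angular directions.

\begin{proposition}\label{prop:angular}
Let $b$ be small, let $\mu$ be a balanced equilibrium on $B_L$, and put $\nu=\mu-\bar\mu$. Then
\begin{gather}
\|\nabla u_\nu\|_\infty+\|D^2u_\nu\|_\infty+\Big|\int x\dd\mu\Big|+\max_{x\in\supp\mu}|x|^2\big|U_{\bar\mu}'(|x|^2)\big|\le C\|\nu\|,\label{eq:small}\\
\int\tr\big[(|x|^2I-xx^\top)D^2u_\mu(x)\big]\dd\mu(x)\le-\tfrac12\|\nu\|^2.\label{eq:angular}
\end{gather}
\end{proposition}

\begin{proof}
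Let $h(s)=sU_{\bar\mu}'(s)$. On $\supp\mu$ we have
\[
2h(|x|^2)=x\cdot\nabla u_{\bar\mu}(x)=-x\cdot\nabla u_\nu(x).
\]
Hence $|h(|x|^2)|\le L\|\nabla u_\nu\|_\infty$ on $\supp\mu$, and by rotation also on $\supp\bar\mu$. The measure $\nu$ satisfies the assumptions of \eqref{eq:key}, so \eqref{eq:deriv} yields
\[
\mathcal N_h(\nu)\le C\|\nu\|+C\sqrt b\,\mathcal N_h(\nu).
\]
For small $b$ we conclude that $\mathcal N_h(\nu)\le C\|\nu\|$. Now \eqref{eq:deriv} and \eqref{eq:key} bound the first, second and fourth term in \eqref{eq:small}. The third term equals $|\int x\dd\nu|$ and is bounded by \eqref{eq:moment} with $n=1$ and $g(s)=e^s$.

To prove \eqref{eq:angular}, we use the angular Laplacian
\[
\Delta_S=\sum_{i<j}(x_i\partial_j-x_j\partial_i)^2=\tr\big[(|x|^2I-xx^\top)D^2\big]-(d-1)\,x\cdot\nabla .
\]
Since $\mu$ is an equilibrium, the left-hand side of \eqref{eq:angular} equals $\int\Delta_Su_\mu\dd\mu$. We have $\Delta_Su_{\bar\mu}=0$ and $\int\Delta_Su_\nu\dd\bar\mu=0$, so it also equals $\int\Delta_Su_\nu\dd\nu$.

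On symmetric $n$-tensors define $\Lambda_n$ by $\langle\Lambda_nM,x^{\otimes n}\rangle=-\Delta_S\langle M,x^{\otimes n}\rangle$. Rotations act orthogonally on tensors, so $\Lambda_n$ is symmetric. By the decomposition of homogeneous polynomials into spherical harmonics, its eigenvalues have the form $l(l+d-2)$ with $0\le l\le n$, and its kernel corresponds to the radial polynomials. As $\nu$ annihilates radial functions, $M_n^\lambda(\nu)$ is orthogonal to this kernel. Thus
\[
(d-1)|M_n^\lambda(\nu)|^2\le\langle\Lambda_nM_n^\lambda(\nu),M_n^\lambda(\nu)\rangle\le d(n+1)^2|M_n^\lambda(\nu)|^2 .
\]
The operator $\Delta_S$ commutes with multiplication by radial functions. Expanding as in \eqref{eq:fock} and using \eqref{eq:key}, we arrive at
\begin{align*}
-\int\Delta_Su_\nu\dd\nu
&=\kappa\sum_n\frac{2^n}{n!}\langle\Lambda_nM_n^1(\nu),M_n^1(\nu)\rangle-\frac1b\sum_n\frac{(2b)^n}{n!}\langle\Lambda_nM_n^b(\nu),M_n^b(\nu)\rangle\\
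&\ge\big(\kappa(d-1)-Cb\big)\|\nu\|^2 .
\end{align*}
For small $b$ the last factor in parentheses is at least $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
The claims are trivial when $\eps$ is bounded away from zero, so we assume $\eps\le1$, and $\eps<\kappa-1$ for the second statement. We first translate $\mu$ so that it is balanced and prove the estimates in this frame. By \eqref{eq:hess}, the left-hand side of \eqref{eq:angular} is at least $-(d-1)L^2\eps$. Hence $\|\mu-\bar\mu\|\le C\sqrt\eps$, and every term in \eqref{eq:small} is at most $C\sqrt\eps$.

Let $h(s)=sU_{\bar\mu}'(s)$. The polynomial $p_h$ from Lemma \ref{lem:division} has degree at least one, because $h(0)=0$. On $\supp\mu$ it satisfies $|p_h(|x|^2)|\le C\sqrt\eps$. Therefore $|x|^2$ is within $C\eps^{1/(2m)}$ of a zero $z$ of $p_h$, and $|x|$ is within $C\eps^{1/(4m)}$ of $\max\{\operatorname{Re}z,0\}^{1/2}$. This is the first statement with $\theta=1/(4m)$.

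Now let $\kappa<\kappa_d$. Since $\mu$ is balanced, $\int y\dd\mu=O(b)$, and so on $B_L$
\[
\nabla u_\mu(x)=2x+\kappa\big(\nabla e^{-|\cdot|^2}*\mu\big)(x)+O(b).
\]
The gradient of the Gaussian is bounded by $\sqrt{2/e}$. Thus $|x|^2\le\kappa^2/(2e)+O(b)$ on $\supp\mu$, which for small $b$ is at most a fixed number $q'<q_d$. Lemma \ref{lem:sphere} and \eqref{eq:profile} give $U_{\bar\mu}''\ge c$ on $[0,L^2]$.

Let $s_-$ and $s_+$ be the least and the greatest value of $|x|^2$ on $\supp\mu$. We have $D^2\V(0)=-2(\kappa-1)I$, and therefore $D^2\V\le-(\kappa-1)I$ on a ball that does not depend on $b$. In view of \eqref{eq:hess} and $\eps<\kappa-1$, this forces $s_+\ge c$. Then \eqref{eq:small} implies $U_{\bar\mu}'(s_+)\le C\sqrt\eps$. On the other hand, $D^2u_{\bar\mu}(x)$ has the eigenvalue $2U_{\bar\mu}'(|x|^2)$ in the directions orthogonal to $x$. So \eqref{eq:hess} and \eqref{eq:small} imply $U_{\bar\mu}'(s_-)\ge-C\sqrt\eps$. Together with $U_{\bar\mu}''\ge c$, we obtain
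\[
s_+-s_-\le C\sqrt\eps,\qquad|U_{\bar\mu}'(s_+)|\le C\sqrt\eps .
\]
By \eqref{eq:profile}, $U_{\bar\mu}'(s_+)=G_1(s_+,s_+)(k_b(s_+)-\kappa)+O(\sqrt\eps)$. Lemma \ref{lem:sphere} gives $|s_+-q_0|\le C\sqrt\eps$. As $s_+\ge c$, it follows that $||x|-\sqrt{q_0}|\le C\sqrt\eps$ on $\supp\mu$. Consequently $\|\bar\mu-\sigma_{q_0}\|\le C\sqrt\eps$, which gives the second statement.

Finally, by \eqref{eq:small}, returning to the frame of the center of mass is a translation by $O(\sqrt\eps)$. It changes $\mu$ by $O(\sqrt\eps)$ in norm. All estimates persist, since $\|\mu-\bar\mu\|\le2\|\mu-\rho\|$ for every rotation invariant $\rho$.
\end{proof}

\section{Long-time behaviour on the particle level}\label{sec:particles}

In this section the assumptions of Theorem \ref{thm:particles} are in force. As in \cite{JT}, we write \eqref{eq:ode} on $Z_N$ in the form
\[
\dot x=v,\qquad\dot v=-\Psi(x)v-\nabla\Phi(x),\qquad\Phi(x)=\frac1{2N}\sum_{i,j}\V(x_i-x_j).
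\]
The matrix $\Psi(x)$ is symmetric and locally Lipschitz continuous in $x$. For $\sum_iv_i=0$ it satisfies
\[
\underline\psi|v|^2\le\langle\Psi(x)v,v\rangle=\frac1{2N}\sum_{i,j}\psi(|x_i-x_j|)|v_i-v_j|^2\le\overline\psi|v|^2 .
\]
In particular, the Hamiltonian $\frac12|v|^2+\Phi(x)$ is nonincreasing. The vector field has at most linear growth, so it generates a locally Lipschitz flow for all $t\in\R$.

The three lemmas below use standard techniques. The first relies on a single-particle energy, as in the treatment of harmonic confinement in \cite{ST}.

\begin{lemma}\label{lem:confine}
There exist $L_1,b_1>0$, depending only on $\kappa,L_0,\underline\psi,\overline\psi$, such that for $b\le b_1$ every solution in $Z_N$ with $|x_i(0)|,|v_i(0)|\le L_0$ for all $i$ satisfies $|x_i(t)|,|v_i(t)|\le L_1$ for all $i$ and $t\ge0$.
\end{lemma}

\begin{proof}
Since $0\le\V(y)+1/b\le\kappa+|y|^2$, the decay of the Hamiltonian gives $\frac1N\sum_j|v_j|^2\le5L_0^2+\kappa$. Put $\psi_{ij}=\psi(|x_i-x_j|)$ and $\gamma_i=\frac1N\sum_j\psi_{ij}\in[\underline\psi,\overline\psi]$. Using $\sum_jx_j=0$, we write
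\[
\dot v_i=-\gamma_iv_i-2x_i+f_i,\qquad f_i=\frac1N\sum_j\big[\psi_{ij}v_j-\nabla\V(x_i-x_j)+2(x_i-x_j)\big].
\]
We have $|\nabla\V(y)-2y|\le\kappa+2b|y|^3$. As long as $16b\max_j|x_j|^3\le1$, it follows that $|f_i|\le\overline\psi(5L_0^2+\kappa)^{1/2}+\kappa+1$.

For small $\tau>0$, depending only on $\underline\psi$ and $\overline\psi$, the quantity $H_i=\frac12|v_i|^2+|x_i|^2+\tau x_i\cdot v_i$ is comparable to $|x_i|^2+|v_i|^2$, and
\[
\dot H_i=-(\gamma_i-\tau)|v_i|^2-2\tau|x_i|^2-\tau\gamma_i\,x_i\cdot v_i+(v_i+\tau x_i)\cdot f_i\le-cH_i+C .
\]
This yields a bound $L_1\ge L_0$ that is independent of $N$ and $b$. If $16bL_1^3<1$, it holds for all times by continuity.
\end{proof}

The next argument is that of Haraux and Jendoubi \cite{HJ}.

\begin{lemma}\label{lem:converge}
Every solution in $Z_N$ that is bounded for $t\ge0$ converges to a point $(x^\infty,0)$ with $\nabla\Phi(x^\infty)=0$.
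\end{lemma}

\begin{proof}
Here constants may depend on $N$ and on the solution $z=(x,v)$. The function $\mathcal E=\frac12|v|^2+\Phi+\tau\langle\nabla\Phi,v\rangle$ is real analytic. For small $\tau>0$,
\[
\dot{\mathcal E}=-\langle\Psi v,v\rangle+\tau\langle D^2\Phi\,v,v\rangle-\tau|\nabla\Phi|^2-\tau\langle\nabla\Phi,\Psi v\rangle\le-c\big(|v|^2+|\nabla\Phi|^2\big).
\]
Since $|\nabla\mathcal E|+|\dot z|\le C(|v|+|\nabla\Phi|)$, we get $\dot{\mathcal E}\le-c|\nabla\mathcal E||\dot z|$.

Let $z_*$ be a limit point, so that $\mathcal E(z(t))\downarrow\mathcal E(z_*)$. If this value is attained, the solution is stationary. Otherwise we use the \L ojasiewicz inequality $|\mathcal E-\mathcal E(z_*)|^{1-\beta}\le C|\nabla\mathcal E|$, which holds in a ball about $z_*$ for some $\beta\in(0,1)$. While $z$ is in this ball,
\[
|\dot z|\le-C\frac{\mathrm d}{\mathrm dt}\big(\mathcal E(z)-\mathcal E(z_*)\big)^\beta .
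\]
Hence a solution that comes sufficiently close to $z_*$ stays in the ball and has finite length. So it converges, and its limit is a zero of the vector field.
\end{proof}

Avoidance of strict saddles is usually deduced from the center-stable manifold theorem, see for example \cite{LPPSJR}. As $\psi$ is only Lipschitz continuous, we include a direct proof.

\begin{lemma}\label{lem:saddle}
Let $\mathcal U$ be the set of all $(x^*,0)\in Z_N$ such that $\nabla\Phi(x^*)=0$ and $D^2\Phi(x^*)$ has a negative eigenvalue. The initial conditions whose solutions converge to a point of $\mathcal U$ form a null set in $Z_N$.
\end{lemma}

\begin{proof}
Fix $z_*=(x^*,0)\in\mathcal U$ and define $\mathcal A(\xi,\eta)=(\eta,-D^2\Phi(x^*)\xi-\Psi(x^*)\eta)$ on $Z_N$. The difference between the vector field and $\mathcal A(z-z_*)$ has arbitrarily small Lipschitz constant on sufficiently small balls about $z_*$.

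Translations lie in the kernel of $D^2\Phi(x^*)$, so this matrix has a negative eigenvalue on $\{\sum_i\xi_i=0\}$. By continuity of the least eigenvalue, $\lambda^2I+\lambda\Psi(x^*)+D^2\Phi(x^*)$ is singular on this subspace for some $\lambda>0$. Hence $\mathcal A$ has a real eigenvector $\zeta_0$ with eigenvalue $\lambda$. Choose $\beta\in(0,\lambda)$ such that $\mathcal B=\mathcal A-\beta I$ has no eigenvalue on the imaginary axis. We split $\zeta=\zeta^++\zeta^-$ into the unstable and stable components for $\mathcal B$ and put
\[
\mathcal Q(\zeta)=\int_{-\infty}^0|e^{t\mathcal B}\zeta^+|^2\dd t-\int_0^\infty|e^{t\mathcal B}\zeta^-|^2\dd t .
\]
Then $\mathcal Q(\zeta_0)>0$ and $D\mathcal Q(\zeta)\mathcal A\zeta=2\beta\mathcal Q(\zeta)+|\zeta^+|^2+|\zeta^-|^2$. Therefore the difference $\zeta$ of two solutions in a small closed ball about $z_*$ satisfies $\frac{\mathrm d}{\mathrm dt}\mathcal Q(\zeta)\ge2\beta\mathcal Q(\zeta)$.

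Let $S$ be the closed set of points whose forward orbits stay in this ball. Two points of $S$ cannot differ by a nonzero multiple of $\zeta_0$, since $\mathcal Q(\zeta)$ would become unbounded. By Fubini's theorem, $S$ is a null set.

The interiors of countably many such balls cover $\mathcal U$. A solution that converges to a point of $\mathcal U$ lies in one of the corresponding sets $S$ at some integer time. The backward flow is locally Lipschitz continuous and thus maps null sets to null sets.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:particles}]
By the three lemmas, almost every admissible initial condition leads to a limit with $\nabla\Phi(x^\infty)=0$ and $D^2\Phi(x^\infty)\ge0$. Thus $\mu^N$ is an equilibrium with center of mass zero and diameter at most $2L_1$. The $i$-th diagonal block of $D^2\Phi(x^\infty)$ is positive semidefinite and equals
\[
\frac1N\sum_{j\ne i}D^2\V(x_i^\infty-x_j^\infty)=D^2u_{\mu^N}(x_i^\infty)+\frac{2(\kappa-1)}N\,I .
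\]
So \eqref{eq:hess} holds with $\eps=2(\kappa-1)/N$, and Theorem \ref{thm:rigid} applies with $\bar\kappa=\kappa$ and $L=2L_1$.
\end{proof}

\section{Ground states}\label{sec:ground}

\subsection{Wide attraction}\label{sec:wide}

In spite of the missing convexity, the Euler--Lagrange condition is sufficient for rotation invariant measures.

\begin{proposition}\label{prop:suff}
Let $b$ be small, and let $\rho$ be a rotation invariant probability measure on $B_L$ with $u_\rho=\min_{B_L}u_\rho$ on $\supp\rho$. Then the ground states are exactly the translates of $\rho$.
\end{proposition}

\begin{proof}
Let $\mu$ be a ground state. By Lemma \ref{lem:exist}, we may translate it so that it is balanced and supported in $B_L$. The function $h=U_\rho-\min_{B_L}u_\rho$ belongs to $\mathcal K$. It is nonnegative on $[0,L^2]$, and $h(|x|^2)=0$ on $\supp\rho$. Put $\nu=\mu-\rho$ and $J=\int h(|x|^2)\dd\mu$. Then $0\le J\le C$ and $\mathcal N_h(\nu)\le\|\nu\|+J$. For small $b$, \eqref{eq:key} gives
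\[
0\ge E(\mu)-E(\rho)=2J+\kappa\|\nu\|^2-\frac1bQ_b(\nu)\ge2J+\|\nu\|^2-Cb\big(\|\nu\|^2+J\big)\ge\tfrac12\|\nu\|^2 .\qedhere
\]
\end{proof}

We shall use two forms of Descartes' rule of signs \cite[Part V, Chapter 1]{PS}, with zeros counted by multiplicity. A nonzero real entire power series has at most as many positive zeros as its coefficients have sign changes. A nonzero function $q\mapsto\int_0^2\varphi(y)e^{-2qy}\dd y$, with $\varphi$ integrable, has at most as many real zeros as $\varphi$ has sign changes. For $q>0$ let
\[
h_{b,q}(s)=\int_q^s\big(G_b-k_b(q)G_1\big)(s',q)\dd s' .
\]
For $\kappa=k_b(q)$ and $b>0$, this is $U_{\sigma_q}(s)-U_{\sigma_q}(q)$. Note that $h_{b,q}(q)=h_{b,q}'(q)=0$.

\begin{lemma}\label{lem:limit}
The function $q\mapsto h_{0,q}(0)$ has exactly one positive zero, namely the number $q_*$ of Theorem \ref{thm:ground}. This zero is simple, and the sign changes there from positive to negative. For $0<q\le q_*$, the function $h=h_{0,q}$ is positive on $(0,\infty)\setminus\{q\}$, it satisfies $h''(q)>0$, and $h(0)>0$ or $h'(0)>0$.
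\end{lemma}

\begin{proof}
We have $\int_0^qG_1(s,q)\dd s=e^{-q}-\EE e^{-2qY}$ and $k_0(q)\,\EE[Ye^{-2qY}]=1$. Hence
\[
h_{0,q}(0)=k_0(q)\,\Xi(q),\qquad\Xi(q)=e^{-q}-\EE\big[(1+qY)e^{-2qY}\big].
\]
Near zero, $\Xi(q)=q^2/2+O(q^3)$. For large $q$ we have $\Xi(q)<0$, because $\mathbb P(Y<1/4)>0$. The density $\eta$ of $Y$ is proportional to $(y(2-y))^{(d-3)/2}$, and integration by parts gives
\[
\frac{\Xi(q)}{2q}=\int_0^2\varphi(y)e^{-2qy}\dd y,\qquad\varphi(y)=\mathbf 1_{\{y>1/2\}}-\mathbb P(Y\le y)-\frac y2\,\eta(y).
\]
On $(0,1/2)$ the function $\varphi$ is negative. On $(1/2,2)$ we have
\[
\varphi'(y)=-\frac{\eta(y)}2\Big(3+(d-3)\frac{1-y}{2-y}\Big).
\]
For $d\le3$ this is negative. For $d\ge4$ it changes sign once, from negative to positive, and $\varphi(2)=0$. In both cases $\varphi$ changes sign at most once on $(1/2,2)$, hence at most twice in total. So $\Xi(q)/q$ has at most two real zeros. One of them is $q=0$, and the claims about $q_*$ follow.

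Now let $0<q\le q_*$. By \eqref{eq:G},
\[
e^sh'(s)=\sum_{k\ge0}\frac{s^k}{k!}\big(1-k_0(q)e^{-q}a_k\big),\qquad a_k=\frac{q^k}{(\alpha)_k}\Big(1-\frac q{\alpha+k}\Big).
\]
After a possibly empty initial stretch of nonpositive terms, the sequence $(a_k)$ is positive and log-concave, and it tends to zero. Hence the indices of the nonpositive coefficients of $e^sh'(s)$ form a finite interval. Moreover, $h(0)\ge0=h(q)$ and $h'(s)\to1$ as $s\to\infty$. Thus the analytic function $h'$ is negative somewhere in $(0,q)$.

If $h'(0)\le0$, there is one sign change. Then $q$ is the only positive zero of $h'$, it is simple, and $h(0)>0$. If $h'(0)>0$, there are two sign changes. Then $h'$ has exactly two positive zeros, both simple, and $q$ is the larger one. In both cases the claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ground}]
We may assume $\bar\kappa>k_0(q_*)$, so that $q_*<L^2$.

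By Lemma \ref{lem:exist}, a ground state exists, has diameter at most $L$, and is an equilibrium satisfying \eqref{eq:hess} with $\eps=0$. By Theorem \ref{thm:rigid}, it has a translate $\rho$ that is a finite convex combination of measures $\sigma_q$. Uniqueness follows from \eqref{eq:EL} and Proposition \ref{prop:suff}.

We turn to the second statement. Since $D^2\V(0)<0$, we have $\rho\ne\delta_0$. By \eqref{eq:EL}, Lemma \ref{lem:sphere} and Proposition \ref{prop:suff}, $\rho$ is a single sphere if and only if $h_{b,q_0}\ge0$ on $[0,L^2]$. For $q\le q_d/2$ and small $b\ge0$, the function $h_{b,q}$ is strictly convex on $[0,L^2]$ by Lemma \ref{lem:sphere}, hence nonnegative. In particular, $q_*>q_d/2$.

On $[q_d/2,L^2]$, Lemma \ref{lem:limit} and the implicit function theorem show that $q\mapsto h_{b,q}(0)$ has exactly one zero $q_*(b)$ for small $b$. It tends to $q_*$ as $b\to0$, and $h_{b,q}(0)\ge0$ holds exactly for $q\le q_*(b)$. We claim that, for small $b$, the inequality $q\le q_*(b)$ implies $h_{b,q}\ge0$ on all of $[0,L^2]$.

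Otherwise there are $b_n\to0$, $q_n\in[q_d/2,q_*(b_n)]$ and $s_n\in[0,L^2]$ with $h_{b_n,q_n}(s_n)<0$. We may assume $q_n\to q\le q_*$ and $s_n\to s$. Then $h_{0,q}(s)\le0$, so $s=q$ or $s=0$ by Lemma \ref{lem:limit}. The case $s=q$ is impossible, because $h_{0,q}''(q)>0$ and $h_{b_n,q_n}$ has a double zero at $q_n$. In the case $s=0$ we have $h_{0,q}'(0)>0$, which contradicts $h_{b_n,q_n}(0)\ge0$. This proves the claim. As $k_b$ is increasing, the second statement holds with $\kappa_*(b)=k_b(q_*(b))$.

For the third statement it suffices to consider $\kappa$ larger than a constant depending on $d$. For small $b$, up to an additive constant and an error of at most $1/2$, the function $u_\rho$ equals $|x|^2+\kappa\,e^{-|\cdot|^2}*\rho$ on $B_{2L}$. Put $\ell=\sqrt{\log\kappa}\le L$. If $x\in B_{2L}$ has distance at least $\ell$ from $\supp\rho$, then \eqref{eq:EL} gives
\begin{equation}\label{eq:gap}
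|x|^2+2\ge|y|^2+\kappa\big(e^{-|\cdot|^2}*\rho\big)(y)\qquad\text{for all }y\in\supp\rho .
\end{equation}
Let $\varrho$ be the largest radius. Covering $B_\varrho$ by unit cubes and using the Cauchy--Schwarz inequality, we get $\|\rho\|^2\ge c_d(1+\varrho)^{-d}$. We choose $|x|=\varrho+\ell$ in \eqref{eq:gap} and integrate with respect to $\rho$. This yields $(\varrho+\ell+2)^{d+2}\ge c_d\kappa$, and hence $\varrho\ge c_d\kappa^{1/(d+2)}$ with a smaller $c_d$. Choosing $|y|=\varrho$ in \eqref{eq:gap} shows that every $x$ with $|x|^2<\varrho^2-2$ is within distance $\ell$ of the support. So there are at least $\sqrt{\varrho^2-2}/(2\ell)$ spheres.
\end{proof}

\subsection{An explicit parameter range}

Throughout this subsection $b\le1/5$ and $1<\kappa\le2$. The pair force vanishes at the squared distance $s_0=\log\kappa/(1-b)<0.867$, and $e^{bs_0}\le2^{1/4}$. We abbreviate $q=q_0$, $\sigma=\sigma_q$ and $K=\kappa e^{-2(1-b)q}$. With $\delta=s-q$, we introduce the functions of $s\ge0$
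\[
h=e^{2bq}\big(U_\sigma(s)-U_\sigma(q)\big),\qquad
\Gamma=\frac{1-e^{-b\delta}}b-1+e^{-\delta},\qquad
z=1-e^{-(1-b)\delta},\qquad
w=e^{bq}\,\frac{1-e^{-bs}}b .
\]
In integrals they are evaluated at $s=|x|^2$. The derivative $\Gamma'=e^{-b\delta}-e^{-\delta}=e^{-b\delta}z$ has the sign of $\delta$. Thus $\Gamma\ge0$, with equality at $s=q$.

\begin{lemma}\label{lem:pointwise}
The number $q$ exists, and $q<s_0/2<0.434$, $e^{bq}<1.091$ and $K>1$. Moreover,
\begin{align*}
h&\ge0.44\,\Gamma,&wz^2&\le2\Gamma,&\Gamma&\le(1-b)w&&\text{for }s\ge q,\\
h&\ge0.37\,\Gamma,&wz^2&\le\Gamma,&\Gamma&\le0.11&&\text{for }0\le s\le q.
\end{align*}
\end{lemma}

\begin{proof}
Let $\chi(y)=\EE[(1-\omega_1)e^{y\omega_1}]$, so that $k_b(y)=e^{2(1-b)y}\chi(2by)/\chi(2y)$. For $0\le y\le1$,
\[
-\chi'(y)=\EE\big[\omega_1^2\cosh(y\omega_1)-\omega_1\sinh(y\omega_1)\big]>0 .
\]
Hence $k_b(s_0/2)>\kappa>k_b(0)$. This gives $q<s_0/2$, $e^{bq}<2^{1/8}<1.091$ and $K=\chi(2bq)/\chi(2q)>1$.

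For $d=2$ we need a better bound on $q$. In this case $\chi=I_0-I_1$, with the modified Bessel functions, and the alternating power series gives $1-y/2\le\chi(y)\le1-y/2+y^2/4$ on $[0,1]$. Therefore $k_b(1/3)\ge e^{8/15}\cdot\frac{14}{15}\cdot\frac97>2$, so that $q<1/3$.

\emph{The bounds on $h$.} We write $P_\lambda(s)=P_\lambda(s,q)$. These series have positive coefficients, and $P_1(s)=\sum_ka_ks^k/k!$ with
\[
\frac{a_{k+1}}{a_k}=\frac q{\alpha+k-q}\Big(1-\frac q{\alpha+k+1}\Big)\le\frac5{12}.
\]
Here we used $q<0.434$ if $\alpha+k\ge3/2$, and $q<1/3$ if $\alpha+k=1$. Thus $P_1'\le\frac5{12}P_1$. Moreover, $P_b$ is increasing, and $KP_1(q)=P_b(q)\ge1-bq/\alpha\ge14/15$. By \eqref{eq:profile}, $h'=e^{-b\delta}P_b-Ke^{-\delta}P_1$. For either sign of $\delta$ it follows that
\[
\frac{h'}{\Gamma'}\ge\frac{14}{15}\cdot\frac{1-e^{-(7/12-b)\delta}}{1-e^{-(1-b)\delta}} .
\]
For $\delta>0$, concavity of $y\mapsto1-e^{-y}$ shows that the last quotient is at least $(7/12-b)/(1-b)\ge23/48$. Replacing $\delta>0$ by $-\delta$ multiplies the quotient by $e^{-5\delta/12}$, which exceeds $0.83$ for $\delta\le q$. Since $\frac{14}{15}\cdot\frac{23}{48}>0.447$, integration from $q$ gives both bounds on $h$.

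\emph{The bounds on $wz^2$.} Put $y=(1-b)s$. Differentiating and using $b/(1-b)\le1/4$, we find
\[
\frac{(wz^2)'}{\Gamma'}=1+e^{-(1-b)\delta}\Big(2(1-b)\frac{e^{bs}-1}b-1\Big)\le1+e^{(1-b)q}e^{-y}\big(8e^{y/4}-9\big).
\]
For $s\le q$ the last parenthesis is negative, so the quotient is at most $1$. For all $y$ we have $e^{-y}(8e^{y/4}-9)\le16/27<e^{-q}$, so the quotient is at most $2$. Again we integrate from $q$.

\emph{The bounds on $\Gamma$.} For $s\ge q$ we have $\Gamma\le\Gamma+\Gamma'=(1-b)(1-e^{-b\delta})/b\le(1-b)w$. For $s\le q$ we have $\Gamma\le e^q-1-q<0.11$.
\end{proof}

Let $\mu$ be a ground state, which exists by Lemma \ref{lem:exist}. We translate it so that $e^{-b|\cdot|^2}*\mu$ is maximal at the origin. Then $\mu$ is balanced. Put
\[
p=\int\big(1-e^{-b|x|^2}\big)\dd\mu .
\]
For $y\ge0$ we have $e^{2y}-1-2y\le2(e^y-1)^2$, since the difference vanishes at zero and has derivative $2(e^y-1)^2$. By the Minkowski and Cauchy--Schwarz inequalities, every continuous function $\varphi$ therefore satisfies
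\begin{align}
\sum_{n\ge2}\frac{(2b)^n}{n!}\Big|\int\varphi\,e^{-b|x|^2}x^{\otimes n}\dd\mu\Big|^2
&\le2\Big(\int|\varphi|\big(1-e^{-b|x|^2}\big)\dd\mu\Big)^2\nonumber\\
&\le2p\int\varphi^2\big(1-e^{-b|x|^2}\big)\dd\mu .\label{eq:mink}
\end{align}

\begin{lemma}\label{lem:p}
We have $p<1/8$.
\end{lemma}

\begin{proof}
By \eqref{eq:EL}, $\int x\cdot\nabla u_\mu\dd\mu=0$. With $S=|x-y|^2$, this reads
\[
\iint S\,\big(e^{-bS}-\kappa e^{-S}\big)\dd\mu(x)\dd\mu(y)=0 .
\]
The parenthesis has the sign of $S-s_0$. Replacing the factor $S$ by $s_0$ can thus only decrease the integral, and so $Q_b(\mu)\le\kappa Q_1(\mu)$. Hence $E(\mu)\ge-\frac{1-b}bQ_b(\mu)$.

Three equal masses on an equilateral triangle with side $\sqrt{s_0}$ have the energy $\frac13(\kappa-\frac1b)-\frac23\cdot\frac{1-b}be^{-bs_0}$. Since $\mu$ is a ground state,
\[
Q_b(\mu)\ge\frac{1-b\kappa}{3(1-b)}+\frac23e^{-bs_0}\ge\frac14+\frac23\,2^{-1/4}>\frac45 .
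\]
By the choice of the origin, $1-p\ge Q_b(\mu)$, so $p<1/5$. On the other hand, \eqref{eq:fock} and \eqref{eq:mink} with $\varphi=1$ give $Q_b(\mu)\le(1-p)^2+2p^2$. Thus $2p-3p^2<1/5$. The left-hand side is increasing on $[0,1/5]$ and exceeds $1/5$ at $p=1/8$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:explicit}]
Let $\nu=\mu-\sigma$ and
\[
T_n=e^qM_n^1(\nu),\qquad D=\int\Gamma\dd\mu,\qquad R_n=\int\Gamma'\,x^{\otimes n}\dd\mu .
\]
We use the identities $e^{-b\delta}=1-b+be^{-\delta}-b\Gamma$ and $e^{-b\delta}=e^{-\delta}+\Gamma'$. Since $\Gamma$ and $\Gamma'$ vanish on $\supp\sigma$ and $\mu$ is balanced, we obtain
\[
e^{bq}M_0^b(\nu)=b(T_0-D),\qquad M_1^b(\nu)=0,\qquad e^{bq}M_n^b(\nu)=T_n+R_n\quad(n\ge2).
\]
By \eqref{eq:fock}, the quantity $\Theta=e^{2bq}(E(\mu)-E(\sigma))\le0$ equals
\[
2\int h\dd\mu+K\sum_{n\ge0}\frac{2^n}{n!}|T_n|^2-b(T_0-D)^2-\sum_{n\ge2}\frac{2^nb^{n-1}}{n!}|T_n+R_n|^2 .
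\]
We apply $|T+R|^2\le|T|^2/b+|R|^2/(1-b)$ to the negative terms and find
\[
\Theta\ge(K-1)e^{2q}\|\nu\|^2+2\int h\dd\mu-\frac b{1-b}D^2-\frac1{b(1-b)}\sum_{n\ge2}\frac{(2b)^n}{n!}|R_n|^2 .
\]
Lemmas \ref{lem:pointwise} and \ref{lem:p} give
\[
\frac b{1-b}D\le e^{bq}p+\frac{0.11}4<0.17 .
\]
By \eqref{eq:mink} with $\varphi=e^{bq}z$,
\[
\frac1{b(1-b)}\sum_{n\ge2}\frac{(2b)^n}{n!}|R_n|^2\le\frac{2e^{bq}p}{1-b}\int wz^2\dd\mu\le0.35\int wz^2\dd\mu .
\]
Altogether,
\[
0\ge\Theta\ge(K-1)e^{2q}\|\nu\|^2+\int\big(2h-0.17\,\Gamma-0.35\,wz^2\big)\dd\mu .
\]
By Lemma \ref{lem:pointwise}, the integrand is at least $(0.88-0.17-0.70)\Gamma\ge0$ for $s\ge q$, and at least $(0.74-0.17-0.35)\Gamma\ge0$ for $s\le q$. As $K>1$, we conclude that $\mu=\sigma$.
\end{proof}

\section{Conclusion and outlook}

For sufficiently wide attraction, an equilibrium of bounded size that is not rotation invariant generates a potential with negative mean angular curvature. In a stable configuration of $N$ particles this curvature is bounded below by $-C/N$. Dissipation leads almost every trajectory to such a configuration, and analyticity of the potential places the particles near finitely many spheres. The alignment function enters the estimates only through its upper and lower bounds.

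Two questions are left open. For $b=1/5$ and $\kappa=2$ we have identified the ground state, but we have not shown that generic trajectories end near it. This would call for an explicit version of Proposition \ref{prop:angular} and for confinement at that value of $b$. Moreover, Theorem \ref{thm:particles} takes the limit $t\to\infty$ before $N\to\infty$. It does not decide whether every mean-field solution with an absolutely continuous initial condition becomes rotation invariant.

\end{document}
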